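\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\Safe}{\Theta_{\mathrm{safe}}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\tth}{\widetilde\theta}
\newcommand{\hth}{\widehat\theta}
\newcommand{\bw}{\bm w}
\newcommand{\bg}{\bm g}
\newcommand{\by}{\bm y}
\newcommand{\SubOpt}{\mathrm{SubOpt}}
\newcommand{\head}[1]{\par\vspace{5pt}\noindent\textbf{#1}}

\title{Safe Multi-Objective Reinforcement Learning:\\
A Short Proof of Primal-Averaging Convergence}
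\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe multi-objective reinforcement learning asks for a policy that trades off
several rewards, learned without ever breaking a constraint. Li, Shu, Gao, Qiu
and Jiang showed that their algorithm \texttt{CSTRL} is safe in every episode
and reaches a smooth Tchebycheff suboptimality gap of $\tO(1/\sqrt T)$ after $T$
episodes. We give a short, self-contained proof for the same algorithm with the
same parameters. We pair each dual iterate with the value estimates from which
it was computed, so that the dual analysis becomes a telescoping sum. A single
deterministic inequality then covers all errors due to estimation and to safety.
The resulting bound is also stronger: it does not depend on the smoothing
parameter, and it is linear in the inverse safety margin. The same four lemmas
prove the guarantee for the preference-free version of the algorithm.
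\end{abstract}

\section{Introduction}

Reinforcement learning (RL) often has to serve several objectives at once.
\emph{Multi-objective RL} (MORL) usually does so by merging them into one
criterion according to a preference vector. A useful choice is the smooth
Tchebycheff scalarization, a soft maximum of the weighted shortfalls of the
objectives from their best values \citep{lin2024,qiu2024}.

When there are also safety constraints, one would like them to hold in every
episode of learning. \citet{li2026} achieve this with \texttt{CSTRL}
(Constrained Smooth Tchebycheff RL). Their main theorem bounds its suboptimality
gap, with high probability, by
\begin{equation}\label{eq:source}
\tO\Bigl(H^2S^{3/2}\sqrt{A/T}+\phi_{\mathrm{safe}}H^3S^{3/2}\sqrt{A/T}
+\frac{H^2}{\mu T}+\frac{\mu}{T}\Bigr).
\end{equation}
Here $S$, $A$ and $T$ count states, actions and episodes, $H$ is the horizon,
and $\mu$ is the smoothing parameter. The factor
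$\phi_{\mathrm{safe}}=d^2/\varrho^2$ involves the number $d$ of steps covered by
a constraint and the margin $\varrho\le d$ of a known safe policy. Their proof
splits the gap into four terms, splits two of these again, and estimates the
pieces through a long chain of lemmas. We ask:

\begin{center}
\emph{Is there a short argument that gives the full guarantee for
\texttt{CSTRL} as it stands?}
\end{center}

Two things make the existing proof long. First, the dual variable is analyzed as
an online learner with an entropy term in its payoff. The gradient of this term
is unbounded, so the stability of the iterates takes work to establish. Second,
the algorithm evaluates one policy in an optimistic model but executes another
in the true model. The resulting errors in rewards, transitions and mixing
probabilities are summed separately.

Both steps can be avoided. The primal and dual updates alternate, so the
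analysis is free to regard either one as the response to the other. If the dual
is the one that responds, it needs no stability estimate. As for the errors,
they can be combined within each episode, before any summation.

\head{Contributions.}
\textbf{(i)} We prove the bound \eqref{eq:source} and the safety of
\texttt{CSTRL} from four short lemmas. The only results we import are the
Azuma--Hoeffding inequality and the Pythagorean inequality for relative entropy.
\textbf{(ii)} The proof gives the sharper bound
$\tO(\varrho^{-1}H^3S^{3/2}\sqrt{A/T})$, in which $\mu$ does not appear.
\textbf{(iii)} The same lemmas give the corresponding result for the
preference-free algorithm \texttt{PF-CSTRL}.

\head{Related Work.}
The setting, both algorithms and the theorems that we reprove are due to
\citet{li2026}, whose proof is the only earlier one we know. They build on the
unconstrained analysis of \citet{qiu2024}. Our view of the dual update comes
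from online learning. It is a form of the be-the-leader argument
\citep{kalai2005}. \citet{wang2021} pair a be-the-leader dual player with a
mirror descent primal player to minimize nonsmooth convex functions, and
\citet{zahavy2021} use such primal--dual games for convex Markov decision
processes. What we add is the observation that \texttt{CSTRL} can be read in
this way, and a direct proof that handles its mixing step at a cost independent
of $\mu$.

In single-objective constrained RL, \citet{liu2021} obtain safety in every
episode from a known strictly safe policy. Projecting optimistically and then
mixing pessimistically with that policy is the method of \citet{stradi2025}. The
identity \eqref{eq:odds} for the mixing probability, and its use to charge
errors to the executed policy, appear in both \citet{li2026} and
\citet{zuo2026}. The latter derive from it a regret bound linear in $1/\varrho$.
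This dependence is also implicit in the former, and we do not claim it as a new
idea. We further use mirror ascent on occupancy measures
\citep{zimin2013,rosenberg2019}, the simulation argument
\citep{kearns2002,dann2017} and the usual sum over visit counts
\citep{jaksch2010}, and we prove the versions that we need.

\section{Preliminaries}\label{sec:pre}

The model is an episodic Markov decision process with $S$ states, $A$ actions,
horizon $H$, initial distribution $\rho$ and unknown kernel $P=\{P_h\}_{h=1}^H$.
There are $m$ unknown rewards $r_i$ and $n$ unknown costs $c_j$, each a
$[0,1]$-valued function of $(h,s,a)$. A visit to $(h,s,a)$ reveals samples in
$[0,1]$ whose means, given the past, are $r_{i,h}(s,a)$ and $c_{j,h}(s,a)$.
Inequalities between functions are meant entrywise, and $\Delta_m$ is the
probability simplex.

\head{Occupancy Measure.}
For a kernel $P'$ and a policy $\pi$, let $\theta^{P',\pi}_h(s,a,s')$ be the
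probability that $(s_h,a_h,s_{h+1})=(s,a,s')$. This array has total mass $H$. We
write
\[
\theta_h(s,a):=\sum_{s'}\theta_h(s,a,s'),\qquad
\ip{f}{\theta}:=\sum_{h,s,a}f_h(s,a)\theta_h(s,a),\qquad
V_i(\theta):=\ip{r_i}{\theta},
\]
and let $\pi^\theta_h(a|s)\propto\theta_h(s,a)$ be the induced Markov policy,
chosen arbitrarily at states of mass zero.

Let $\cP$ be a nonempty set of kernels given by bounds
$|P'_h(s'|s,a)-\widehat P_h(s'|s,a)|\le\epsilon_h(s,a)$, such as $\{P\}$. Let
$\Theta(\cP)$ collect the occupancy measures of stochastic Markov policies under
kernels in $\cP$. Its elements are nonnegative and satisfy
\begin{gather*}
\sum_a\theta_1(s,a)=\rho(s),\qquad
\sum_a\theta_{h+1}(s,a)=\sum_{s',a}\theta_h(s',a,s),\\
|\theta_h(s,a,s')-\widehat P_h(s'|s,a)\theta_h(s,a)|
\le\epsilon_h(s,a)\theta_h(s,a).
\end{gather*}
Conversely, given such an array, put
$P'_h(s'|s,a):=\theta_h(s,a,s')/\theta_h(s,a)$, with any admissible row where
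the denominator vanishes. Then $P'\in\cP$, and induction on $h$ gives
$\theta=\theta^{P',\pi^\theta}$. So $\Theta(\cP)$ is a polytope, and each of its
points has this form.

\head{Safety Constraints and Safe Policies.}
Each cost $c_j$ vanishes outside a known set of $d$ steps, where $d=1$ for
stepwise safety and $d=H$ for cumulative safety. Given thresholds
$\tau_j\in[0,d]$, define the polytope
\[
\Safe:=\{\theta\in\Theta(\{P\}):\ip{c_j}{\theta}\le\tau_j
\text{ for all }j\in[n]\}.
\]
A policy is \emph{safe}, or has zero violation, if its occupancy measure under
$P$ lies in $\Safe$. As in \citet{li2026}, this includes mixtures, which draw
one policy at the start of the episode. The occupancy measure of a mixture is
the corresponding convex combination.

\begin{assumption}[Known strictly safe policy]\label{ass}
A policy $\pi^\dagger$ and numbers $\gamma_j$ are known such that
$\theta^\dagger:=\theta^{P,\pi^\dagger}$ satisfies
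$\ip{c_j}{\theta^\dagger}\le\gamma_j<\tau_j$ for all $j\in[n]$.
\end{assumption}

\citet{li2026} assume this with $\gamma_j=\ip{c_j}{\theta^\dagger}$. The margin
is $\varrho:=\min_j(\tau_j-\gamma_j)\in(0,d]$.

\section{Scalarization of Multiple Objectives}

Fix a preference $\bm\lambda\in\Delta_m$, a smoothing parameter $\mu>0$ and an
offset $\iota\in(0,1]$. With $V_i^*:=\max_{\theta\in\Safe}V_i(\theta)$, define
\[
y_i(\theta):=\lambda_i\bigl(V_i^*+\iota-V_i(\theta)\bigr),\qquad
F(\by):=\mu\ln\sum_{i=1}^m e^{y_i/\mu}.
\]
The smooth Tchebycheff scalarization of a policy $\pi$ is
$F(\by(\theta^{P,\pi}))$. The function $F$ is increasing and satisfies
$F(\by+z\bm 1)=F(\by)+z$, so it is $1$-Lipschitz for $\|\cdot\|_\infty$. For
$\bw\in\Delta_m$ with positive entries,
\begin{equation}\label{eq:F}
F(\mu\ln\bw)=0,\qquad \ip{\bw}{\by-\mu\ln\bw}\le F(\by),
\end{equation}
where the inequality is Jensen's inequality for the logarithm.

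\head{Performance Metric.}
Let $\theta^*$ minimize $F(\by(\cdot))$ over $\Safe$. The suboptimality gap of
$\pi$ is $\SubOpt(\pi):=F(\by(\theta^{P,\pi}))-F(\by(\theta^*))$. It never
exceeds $H$.

\section{Safe Multi-Objective RL}\label{sec:alg}

We recall \texttt{CSTRL} in a notation suited to the proof. It runs $m+1$ copies
of one procedure, which we call \emph{learners}: a main learner, and an
auxiliary learner for each objective $i$ whose task is to estimate $V_i^*$. Each
learner collects one trajectory per episode and builds estimates from its own
data only.

Fix $\delta\in(0,1)$ and a learner. Let $N^t_h(s,a)$ count its visits in the
first $t$ episodes, and put $N^t_+:=\max\{1,N^t\}$. Let $\widehat r_i^t$,
$\widehat c_j^t$ and $\widehat P^t$ be its empirical means, taken to be zero
where $N^t=0$. The confidence widths are
\begin{gather*}
\sigma^t:=\min\Bigl\{1,\sqrt{2\ln(8mHSAT/\delta)/N^t_+}\Bigr\},\qquad
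\xi_j^t:=\min\Bigl\{1,\sqrt{\ln(4mndSAT/\delta)/(2N^t_+)}\Bigr\},\\
\epsilon^t:=\sqrt{2\ln(2mHS^2AT/\delta)/N^t_+},
\end{gather*}
except that $\widehat c_j^t=\xi_j^t=0$ outside the $d$ steps of constraint $j$.
Let $\cP^t$ be the set of kernels within $\epsilon^t$ of $\widehat P^t$ in every
entry. The optimistic rewards and the optimistic feasible set are
\[
\bar r_i^t:=\min\{1,\widehat r_i^t+\sigma^t\},\qquad
\cK^t:=\{\theta\in\Theta(\cP^t):
\ip{\widehat c_j^t-\xi_j^t}{\theta}\le\tau_j\text{ for all }j\}.
\]

Let $D(x\Vert x'):=\sum_k(x_k\ln(x_k/x'_k)-x_k+x'_k)\ge0$ be the relative
entropy. Given $\hth$, the subroutine $\texttt{SafeProj}^t$ computes the
minimizer $\tth$ of $D(\cdot\Vert\hth)$ over $\cK^t$, the policy
$\widetilde\pi:=\pi^{\tth}$, and
\begin{equation}\label{eq:psi}
U_j:=\min\Bigl\{d,\max_{P'\in\cP^t}
\ip{\widehat c_j^t+\xi_j^t}{\theta^{P',\widetilde\pi}}\Bigr\},\qquad
\psi:=\max_{j\in[n]}\frac{[U_j-\tau_j]^+}{[U_j-\tau_j]^++\tau_j-\gamma_j}.
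\end{equation}
It returns $\tth$ and the mixture that follows $\pi^\dagger$ with probability
$\psi$ and $\widetilde\pi$ otherwise. If $\cK^t$ is empty, it minimizes over
$\Theta(\cP^t)$ instead and takes $\psi=1$.

\begin{algorithm}[ht]
\caption{\texttt{CSTRL} \citep{li2026}}\label{alg}
\begin{algorithmic}[1]
\State Set $w_i^1=1/m$. Each learner sets $\tth^1\equiv1/(S^2A)$ and executes
the mixture of $\pi^\dagger$ and the uniform policy, with $\psi$ computed from
$U_j=d$.
\For{$t=1,\ldots,T-1$}
\State The main learner sets $\bar R^t=\sum_iw_i^t\lambda_i\bar r_i^t$.
Auxiliary learner $i$ sets $\bar R^t=\bar r_i^t$.
\State Each learner computes
$(\tth^{t+1},\pi^{t+1})=\texttt{SafeProj}^t(\tth^te^{\eta\bar R^t})$.
\State Evaluate $\ip{\bar r_i^t}{\tth^{t+1}}$. Call it $V_i^{t+1}$ for the main
learner and $\widetilde V_i^{t+1}$ for auxiliary learner $i$.
\State Set $g_i^{t+1}=\lambda_i(\widetilde V_i^{t+1}+\iota-V_i^{t+1})$.
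\State\label{line:dual} Set $\widetilde w_i^t=(1-\alpha_t)w_i^t+\alpha_t/m$, and
define $\bw^{t+1}\in\Delta_m$ by
$w_i^{t+1}\propto(\widetilde w_i^t)^{1-\mu\beta_t}e^{\beta_tg_i^{t+1}}$.
\State Each learner executes its policy $\pi^{t+1}$.
\EndFor
\State \textbf{Return} $\widehat\pi=\pi^{\bar\theta}$, where
$\bar\theta=\frac1T\sum_{t=1}^T\theta^{P,\pi^t}$ is the average for the main
learner.
\end{algorithmic}
\end{algorithm}

\head{Theoretical Results.}
Throughout, $\ell:=2\ln(8mnHS^2AT/\delta)$.

\begin{theorem}[Suboptimality gap of \texttt{CSTRL}]\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\bm\lambda\in\Delta_m$ and $\mu>0$ be
arbitrary. Run Algorithm~\ref{alg} with $\eta=T^{-1/2}$, $\alpha_t=1/t^2$ and
$\beta_t=1/(\mu t)$. With probability at least $1-\delta$,
\[
\SubOpt(\widehat\pi)\le
\mathcal O\Biggl(\frac{H^3S^{3/2}}{\varrho}\sqrt{\frac{A\ell}{T}}
+\frac{H\ell}{\sqrt T}\Biggr),
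\]
where the implied constant is absolute.
\end{theorem}

Since $1/\varrho\le d/\varrho\le\phi_{\mathrm{safe}}$, Theorem~\ref{thm:main}
implies \eqref{eq:source} for all values of the parameters. It also remains
informative for $\mu\le H/T$, where \eqref{eq:source} exceeds the trivial bound
$H$.

\begin{theorem}[Safety of \texttt{CSTRL}]\label{thm:safe}
On the same event, $\widehat\pi$ and all policies executed by the $m+1$ learners
are safe.
\end{theorem}

We have kept the output of \citet{li2026}, whose definition involves the unknown
$P$. The uniform mixture of the main policies $\pi^1,\ldots,\pi^T$ can be run
without knowing $P$. It has the same occupancy measure $\bar\theta$, so both
theorems apply to it too.

\section{Preference-Free Safe Multi-Objective RL}

The algorithm \texttt{PF-CSTRL} of \citet{li2026} collects its data before
$\bm\lambda$ is given. Its exploration stage runs a single learner for $T$
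episodes, with $\eta=T^{-1/2}$ and with $\bar R^t$ replaced by
\[
x^t:=\max\Bigl\{\sigma^t,\
\min\Bigl\{1,\sqrt{8S\ln(2mHSAT/\delta)/N^t_+}\Bigr\}\Bigr\}.
\]
Its planning stage freezes all estimates at time $T$. For each $i$, it lets
$\tth_i$ be the projection that $\texttt{SafeProj}^T$ computes from
$\tth^1e^{\sqrt K\bar r_i^T}$, and sets $\widetilde V_i:=\ip{\bar r_i^T}{\tth_i}$.
It then runs $K$ iterations of the main and dual updates of Algorithm~\ref{alg}
from their uniform initial values, with $\eta=K^{-1/2}$ and these fixed
$\widetilde V_i$. The resulting policies $\pi^2,\ldots,\pi^{K+1}$ are not
executed. The output $\widehat\pi$ is induced by the average of their occupancy
measures.

\head{Theoretical Results.}
Again the bound is free of $\mu$.

\begin{theorem}[Suboptimality gap and safety of \texttt{PF-CSTRL}]\label{thm:pf}
Let Assumption~\ref{ass} hold, let $T\ge2$, and take $\alpha_k=1/k^2$ and
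$\beta_k=1/(\mu k)$. With probability at least $1-\delta$, for all $\bm\lambda$,
$\mu$ and $K$ at once, the exploration policies, the planning policies and
$\widehat\pi$ are safe, and
\[
\SubOpt(\widehat\pi)\le
\tO\Biggl(\frac{dH^4S^2}{\varrho^2}\sqrt{\frac AT}+\frac{H}{\sqrt K}\Biggr).
\]
\end{theorem}

The bound of \citet{li2026} has $d^2$ in place of $d$ and the further terms
$H^2/(\mu K)+\mu/K$.

\section{Theoretical Analysis}

We outline the argument here. Appendix~\ref{app:main} proves
Theorems~\ref{thm:main} and~\ref{thm:safe} in full, and Appendix~\ref{app:pf}
proves Theorem~\ref{thm:pf}.

\subsection{Proof Sketch of Theorem~\ref{thm:main}}

Write $\theta^t:=\theta^{P,\pi^t}$, and let $b^t$ be one width that dominates
all the confidence widths. Lemma~\ref{lem:proj} shows that the optimistic value
of $\tth^t$ is within $\mathcal O(H^2/\varrho)\ip{b^{t-1}}{\theta^t}$ of the
true value of $\theta^t$. This is an expectation under the policy actually
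executed, so its sum over $t$ is of order $\sqrt T$ (Lemma~\ref{lem:event}). The
mirror ascent bound (Lemma~\ref{lem:primal}) then gives every learner regret of
order $\sqrt T$. Finally, the logarithm of the dual update telescopes
(Lemma~\ref{lem:dual}). This bounds the gap by the regret of the main learner
plus the error in the estimates $\bg^t$, and the regret of the auxiliary
learners controls the part of that error that concerns $V_i^*$.

\begin{remark}
\citet{li2026} pair $\bw^t$ with the next estimate $\bg^{t+1}$. They must
therefore bound the movement from $\bw^t$ to $\bw^{t+1}$. This uses a
three-point inequality, Pinsker's inequality, a lemma on mixing and a bound on
$\ln\widetilde\bw^t$, and it produces the two terms of \eqref{eq:source} that
contain $\mu$. We pair $\bw^t$ with $\bg^t$. The stability estimate then falls
on the primal update, whose payoff is linear and bounded, and there it amounts
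to $e^z\le1+z+z^2$. We also never need the $\ell_1$ distances between occupancy
measures, the sums of the mixing probabilities, or separate lemmas for the
auxiliary learners.
\end{remark}

\section{Conclusion}

The guarantees of \texttt{CSTRL} and \texttt{PF-CSTRL} rest on one inequality
for the safe projection and one identity for the dual update, together with
standard concentration and mirror ascent bounds. The argument also shows that
the $1/\sqrt T$ rate does not rely on the smoothness of the scalarization.

\appendix

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:safe}}\label{app:main}

For each learner, write $\theta^t:=\theta^{P,\pi^t}$ and define
\[
b^t:=\min\Bigl\{1,S\sqrt{\ell/N^t_+}\Bigr\},\qquad
W:=3HS^{3/2}\sqrt{A\ell T},\qquad \kappa:=12H^2/\varrho .
\]
The width $b^t$ is nonincreasing in $t$ and dominates $\sigma^t$ and $\xi_j^t$.
Moreover, any two kernels $P',P''\in\cP^t$ satisfy
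$\|P'_h(\cdot|s,a)-P''_h(\cdot|s,a)\|_1\le\min\{2,2S\epsilon_h^t(s,a)\}
\le2b_h^t(s,a)$.

\subsection{Lemmas}

Only the first lemma involves probability.

\begin{lemma}[Good event]\label{lem:event}
Let $T\ge2$. With probability at least $1-\delta$, every learner satisfies, for
all $i$ and $j$,
\[
|\widehat r_i^t-r_i|\le\sigma^t\text{ and }P\in\cP^t\ \ (t\le T),\qquad
|\widehat c_j^t-c_j|\le\xi_j^t\ \ (t<T),\qquad
\sum_{t=2}^T\ip{b^{t-1}}{\theta^t}\le W .
\]
If only one learner is run, the cost bound may be included for $t=T$ as well.
\end{lemma}

\begin{proof}
The confidence bounds are trivial where the count is zero, since the widths
there are at least one. Fix a learner, a triple $(h,s,a)$ and $N\ge1$. By
Lemma~\ref{lem:azuma}, the probability that the triple is visited $N$ times and
that a given empirical mean then errs by more than $z$ is at most $2e^{-2Nz^2}$.
There are at most $2m$ learners. A union bound over learners, entries and $N$
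bounds the failure probabilities for costs, rewards and transitions,
respectively, by
\begin{gather*}
2m\cdot ndSA(T-1)\cdot\frac{2\delta}{4mndSAT}=\delta-\frac\delta T,\\
2m\cdot mHSAT\cdot2\Bigl(\frac{\delta}{8mHSAT}\Bigr)^4\le\frac{\delta}{4T},\qquad
2m\cdot HS^2AT\cdot2\Bigl(\frac{\delta}{2mHS^2AT}\Bigr)^4\le\frac{\delta}{4T}.
\end{gather*}

Next, let $Z_t:=\sum_hb_h^{t-1}(s_h^t,a_h^t)\in[0,H]$ be the total width along
the trajectory of episode $t$. Its mean given the earlier episodes is
$\ip{b^{t-1}}{\theta^t}$. Since $\sum_{k=0}^{N-1}\max\{1,k\}^{-1/2}\le2\sqrt N$,
the Cauchy--Schwarz inequality gives
\[
\sum_{t=2}^TZ_t\le2S\sqrt\ell\sum_{h,s,a}\sqrt{N_h^T(s,a)}
\le2HS^{3/2}\sqrt{A\ell T}.
\]
By Lemma~\ref{lem:azuma}, for every learner the sum of the conditional means
exceeds $\sum_tZ_t$ by at most $H\sqrt{\ell T}$, except with probability
$2me^{-2\ell}\le\delta/(4T)$. The four failure probabilities add up to less than
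$\delta$. For one learner and $t\le T$, the first of them is at most $\delta/2$,
and the total is again less than $\delta$.
\end{proof}

\begin{lemma}[Safe projection]\label{lem:proj}
Fix a learner and a time $t$, and drop the superscript $t$. Suppose that
$P\in\cP$ and $|\widehat c_j-c_j|\le\xi_j$ for all $j$. Then
$\Safe\subseteq\cK$. For any $\tth\in\cK$, the mixture defined by \eqref{eq:psi}
has an occupancy measure $\theta\in\Safe$, and
\[
|\ip{f'}{\tth}-\ip{f}{\theta}|\le\kappa\ip{b}{\theta}
\qquad\text{for all $[0,1]$-valued $f,f'$ with $|f'-f|\le2b$.}
\]
\end{lemma}

\begin{proof}
The inclusion holds because $P\in\cP$ and $\widehat c_j-\xi_j\le c_j$. Put
$\theta^\circ:=\theta^{P,\widetilde\pi}$, so that
$\theta=(1-\psi)\theta^\circ+\psi\theta^\dagger$. By \eqref{eq:psi}, we have
$\psi<1$ and
\begin{equation}\label{eq:odds}
\frac{\psi}{1-\psi}=\max_{j\in[n]}\frac{[U_j-\tau_j]^+}{\tau_j-\gamma_j}.
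\end{equation}
Since $\ip{c_j}{\theta^\circ}\le U_j$, safety follows:
\begin{equation}\label{eq:safe}
\ip{c_j}{\theta}-\tau_j\le(1-\psi)(U_j-\tau_j)-\psi(\tau_j-\gamma_j)\le0 .
\end{equation}

Let $u:=4H\ip{b}{\theta^\circ}$. We claim that
\begin{equation}\label{eq:sim}
|\ip{f'}{\theta^{P',\widetilde\pi}}-\ip{f}{\theta^\circ}|\le u
\qquad\text{whenever }P'\in\cP,\ |f'|\le2,\ |f'-f|\le2b .
\end{equation}
Let $v_h$ be the value function of $\widetilde\pi$ for the reward $f'$ and the
kernel $P'$, with $v_{H+1}=0$. Along a trajectory of $\widetilde\pi$ under $P$,
the Bellman equation gives
\[
\mathbb E[v_h(s_h)-v_{h+1}(s_{h+1})]
=\mathbb E\bigl[\bigl(f'_h+(P'_h-P_h)v_{h+1}\bigr)(s_h,a_h)\bigr].
\]
The left-hand sides sum to $\ip{f'}{\theta^{P',\widetilde\pi}}$. As
$|v_{h+1}|\le2(H-1)$, the function on the right is within
$2b_h+4(H-1)b_h\le4Hb_h$ of $f_h$. This proves \eqref{eq:sim}.

Recall that $\tth=\theta^{P',\widetilde\pi}$ for some $P'\in\cP$. Applying
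\eqref{eq:sim} with $f=c_j$ and $f'=\widehat c_j\pm\xi_j$ gives
\[
U_j\le\ip{c_j}{\theta^\circ}+u\le\ip{\widehat c_j-\xi_j}{\tth}+2u\le\tau_j+2u .
\]
Hence $\psi\le2(1-\psi)u/\varrho$ by \eqref{eq:odds}. For $f$ and $f'$ as in the
statement, \eqref{eq:sim} now yields
\[
|\ip{f'}{\tth}-\ip{f}{\theta}|\le(1-\psi)u+\psi H
\le\Bigl(1+\frac{2H}{\varrho}\Bigr)(1-\psi)u\le\kappa\ip{b}{\theta},
\]
where the last step uses $\varrho\le H$ and $(1-\psi)\theta^\circ\le\theta$.
\end{proof}

\begin{lemma}[Primal update]\label{lem:primal}
Let $K\ge1$ and $0<\eta\le K^{-1/2}$, and let $R^1,\ldots,R^{K+1}$ be
$[0,1]$-valued. Let $\tth^1\equiv1/(S^2A)$ and $\hth^{t+1}:=\tth^te^{\eta R^t}$.
Suppose that, for each $t\le K$, the point $\tth^{t+1}$ minimizes
$D(\cdot\Vert\hth^{t+1})$ over some polytope of occupancy measures that contains
$\theta$. Then
\[
\sum_{t=2}^{K+1}\ip{R^t}{\theta-\tth^t}\le H\ell/\eta .
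\]
\end{lemma}

\begin{proof}
Since $e^z\le1+z+z^2$ on $[0,1]$, for $t\le K+1$ we have
\[
D(\theta\Vert\hth^{t+1})
=D(\theta\Vert\tth^t)-\eta\ip{R^t}{\theta}+\ip{e^{\eta R^t}-1}{\tth^t}
\le D(\theta\Vert\tth^t)-\eta\ip{R^t}{\theta-\tth^t}+\eta^2H .
\]
Also $D(\theta\Vert\tth^1)\le H\ln(S^2A)$, and Lemma~\ref{lem:pyth} gives
$D(\theta\Vert\tth^{t+1})\le D(\theta\Vert\hth^{t+1})$ for $t\le K$. So all
these quantities are finite, and summing gives
$\eta\sum_{t=1}^{K+1}\ip{R^t}{\theta-\tth^t}\le H\ln(S^2A)+2H$. Dropping the
term $t=1$ costs at most $H$, and $\ln(S^2A)+3\le\ell$.
\end{proof}

\begin{lemma}[Dual update]\label{lem:dual}
Let $\bg^2,\ldots,\bg^{K+1}\in[-H,2H]^m$. Let $\bw^1$ be uniform, and let
$\bw^2,\ldots,\bw^{K+1}$ follow Line~\ref{line:dual} of Algorithm~\ref{alg} with
$\alpha_t=1/t^2$ and $\beta_t=1/(\mu t)$. For any $\by^*\in\mathbb R^m$ and any
$\by^2,\ldots,\by^{K+1}\in\mathbb R^m$ with average $\bar\by$,
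\[
K\bigl(F(\bar\by)-F(\by^*)\bigr)\le\sum_{t=2}^{K+1}\ip{\bw^t}{\by^t-\by^*}
+2\sum_{t=2}^{K+1}\|\bg^t-\by^t\|_\infty+3H\ln K .
\]
\end{lemma}

\begin{proof}
Both $F$ and $\ip{\bw^t}{\cdot}$ are $1$-Lipschitz for $\|\cdot\|_\infty$, so it
suffices to treat the case $\by^t=\bg^t$. Taking logarithms in the update gives
\begin{equation}\label{eq:log}
\bg^{t+1}=z_t\bm 1+\mu t\ln\bw^{t+1}-\mu(t-1)\ln\widetilde\bw^t,
\end{equation}
where the scalar $z_t$ comes from the normalization. We take the inner product
of \eqref{eq:log} with $\bw^{t+1}$ and use \eqref{eq:F} to get
\begin{equation}\label{eq:z}
\begin{aligned}
z_t&=\ip{\bw^{t+1}}{\bg^{t+1}-\mu\ln\bw^{t+1}}
-\mu(t-1)D(\bw^{t+1}\Vert\widetilde\bw^t)\\
&\le\ip{\bw^{t+1}}{\bg^{t+1}-\by^*}+F(\by^*).
\end{aligned}
\end{equation}

To make \eqref{eq:log} telescope, we compare $\widetilde\bw^t$ with $\bw^t$. By
induction, the ratio of any two entries of $\bw^t$ is at most $M:=e^{3H/\mu}$.
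Indeed, mixing with the uniform vector preserves this bound, and after the
update the ratio is at most $M^{1-1/t}M^{1/t}$. The smallest entry is at most
$1/m$, so $1/m\ge w_i^t/M$. By concavity of the logarithm,
\[
\mu\ln\widetilde w_i^t\ge\mu(1-\alpha_t)\ln w_i^t+\mu\alpha_t\ln(1/m)
\ge\mu\ln w_i^t-3H/t^2 .
\]
Summing \eqref{eq:log} over $t\le K$, and using
$\sum_{t=1}^K(t-1)/t^2\le\ln K$, we obtain
\[
K\bar\by\le\mu K\ln\bw^{K+1}+\Bigl(\sum_{t=1}^Kz_t+3H\ln K\Bigr)\bm 1 .
\]
Now divide by $K$ and apply $F$. Since $F(\mu\ln\bw^{K+1})=0$, we get
$KF(\bar\by)\le\sum_tz_t+3H\ln K$, and \eqref{eq:z} gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:safe}}

\begin{proof}
In the first episode, $U_j=d$ bounds the cost of the uniform policy, so
\eqref{eq:safe} applies. This settles the case $T=1$. For $T\ge2$, work on the
event of Lemma~\ref{lem:event}. By Lemma~\ref{lem:proj}, each $\cK^t$ with $t<T$
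contains the nonempty set $\Safe$, and each $\pi^{t+1}$ is safe. By convexity
$\bar\theta\in\Safe$, and $\theta^{P,\widehat\pi}=\bar\theta$ by
Section~\ref{sec:pre}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The gap is at most $H$, so we may assume $T\ge2$ and work on the event of
Lemma~\ref{lem:event}. All sums over $t$ run from $2$ to $T$. Put
$B:=H\ell\sqrt T$ and $E:=\kappa W$.

Consider any learner, and let $e^t:=\kappa\ip{b^{t-1}}{\theta^t}$, so that
$\sum_te^t\le E$. Both $\bar r_i^{t-1}$ and $\bar r_i^t$ lie between $r_i$ and
$r_i+2b^{t-1}$. Lemma~\ref{lem:proj} at time $t-1$ is deterministic, so it
applies to both:
\begin{equation}\label{eq:track}
|\ip{\bar r_i^{t-1}}{\tth^t}-V_i(\theta^t)|\le e^t,\qquad
|\ip{\bar r_i^t}{\tth^t}-V_i(\theta^t)|\le e^t .
\end{equation}
The learner uses a reward $\bar R^t=\sum_iq_i^t\bar r_i^t$ with $q_i^t\ge0$ and
$\sum_iq_i^t\le1$. We define $\bar R^T$ by the same rule. For every
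$\theta\in\Safe$, optimism, \eqref{eq:track} and Lemma~\ref{lem:primal} with
$K=T-1$ give
\begin{equation}\label{eq:regret}
\sum_t\sum_iq_i^t\bigl(V_i(\theta)-V_i(\theta^t)\bigr)
\le\sum_t\bigl(\ip{\bar R^t}{\theta-\tth^t}+e^t\bigr)\le B+E .
\end{equation}

For auxiliary learner $i$, safety gives $V_i(\theta^t)\le V_i^*$. Hence
\eqref{eq:track}, and \eqref{eq:regret} with $\theta$ a maximizer of $V_i$ over
$\Safe$, yield
\[
\sum_t|\widetilde V_i^t-V_i^*|
\le\sum_t\bigl(e^t+V_i^*-V_i(\theta^t)\bigr)\le B+2E .
\]
For the main learner, put $\by^t:=\by(\theta^t)$ and $\by^*:=\by(\theta^*)$.
Then \eqref{eq:regret} with $\theta=\theta^*$ reads
$\sum_t\ip{\bw^t}{\by^t-\by^*}\le B+E$. Moreover, by \eqref{eq:track},
\[
\sum_t\|\bg^t-\by^t\|_\infty
\le\sum_t\Bigl(e^t+\sum_i\lambda_i|\widetilde V_i^t-V_i^*|\Bigr)\le B+3E .
\]
The vectors $\bg^t$ lie in $[-H,2H]^m$, and $\by(\bar\theta)$ is within $H/T$ of
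the average of $\by^2,\ldots,\by^T$ in each coordinate. Lemma~\ref{lem:dual}
therefore gives
\[
\SubOpt(\widehat\pi)\le\frac HT+\frac{3B+7E+3H\ln T}{T-1}.
\]
Since $B=H\ell\sqrt T$, $E=36\varrho^{-1}H^3S^{3/2}\sqrt{A\ell T}$ and
$\ln T\le\ell$, the theorem follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:pf}}\label{app:pf}

\begin{proof}
Work on the event of Lemma~\ref{lem:event} for the single exploring learner.
This event does not depend on $\bm\lambda$, $\mu$ or $K$. Safety in both stages
follows as in the proof of Theorem~\ref{thm:safe}.

\emph{Exploration.} The definitions give $b^t/\sqrt{S\ell}\le x^t\le2b^t$, and
\eqref{eq:odds} with $U_j\le d$ gives $1/(1-\psi)\le d/\varrho$. Hence
\eqref{eq:sim} at time $t-1$, with $f=0$ and $f'=x^t$, shows that
$\ip{x^t}{\tth^t}\le(4Hd/\varrho)\ip{b^{t-1}}{\theta^t}$. By
Lemmas~\ref{lem:event} and~\ref{lem:primal}, every $\theta\in\Safe$ satisfies
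\[
(T-1)\ip{b^T}{\theta}\le\sqrt{S\ell}\sum_{t=2}^T\ip{x^t}{\theta}
\le\sqrt{S\ell}\Bigl(H\ell\sqrt T+\frac{4Hd}{\varrho}W\Bigr).
\]
Therefore
$\varepsilon:=\kappa\max_{\theta\in\Safe}\ip{b^T}{\theta}
=\tO(d\varrho^{-2}H^4S^2\sqrt{A/T})$.

\emph{Planning.} By Lemma~\ref{lem:proj} at time $T$, the optimistic value
$\ip{\bar r_i^T}{\tth}$ of any $\tth\in\cK^T$ is within $\varepsilon$ of the
true value of its mixture, which is safe. In particular,
$\widetilde V_i\le V_i^*+\varepsilon$. The point $\tth_i$ maximizes
$\sqrt K\ip{\bar r_i^T}{\cdot}-D(\cdot\Vert\tth^1)$ over $\cK^T\supseteq\Safe$,
and $0\le D(\cdot\Vert\tth^1)\le H\ell$ on this set. So we also have
$\widetilde V_i\ge V_i^*-H\ell/\sqrt K$.

For the planning policies, put $\by^k:=\by(\theta^{P,\pi^k})$ and
$\by^*:=\by(\theta^*)$. The bounds above give
$\|\bg^k-\by^k\|_\infty\le2\varepsilon+H\ell/\sqrt K$. As in \eqref{eq:regret},
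Lemma~\ref{lem:primal} gives
$\sum_{k=2}^{K+1}\ip{\bw^k}{\by^k-\by^*}\le H\ell\sqrt K+K\varepsilon$. By
Lemma~\ref{lem:dual},
\[
\SubOpt(\widehat\pi)\le5\varepsilon+\frac{3H\ell}{\sqrt K}+\frac{3H\ln K}{K}.
\qedhere
\]
\end{proof}

\section{Other Supporting Lemmas}

\begin{lemma}[\citealp{hoeffding1963,azuma1967}]\label{lem:azuma}
Let $X_1,\ldots,X_N$ be martingale differences such that, given the past, each
lies in an interval of length $L$. Then
$\Pr(\sum_kX_k\ge z)\le\exp(-2z^2/(NL^2))$ for all $z>0$.
\end{lemma}

\begin{lemma}[\citealp{csiszar1975}]\label{lem:pyth}
Let $\cK$ be a closed convex set of nonnegative vectors of total mass $H$. Let
$x'\ge0$ be nonzero, and let $x^*$ minimize $D(\cdot\Vert x')$ over $\cK$. Then
$D(x\Vert x^*)\le D(x\Vert x')$ for all $x\in\cK$.
\end{lemma}

This is usually stated for probability vectors. The form above follows from the
identity $D(x\Vert x')=H\,D(x/H\,\Vert\,x'/H')+D(H\Vert H')$, where $H'$ is the
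mass of $x'$, because the last term is a nonnegative constant.

\end{document}
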